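# The Worth of a Die: A Sharp Distribution-Free Bound for the Nonparametric Kiefer–Weiss Problem at Small Error Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric Kiefer–Weiss test has to keep its expected sample size within a given budget on every sequence of observations. By randomizing its stopping rule, it can still outperform a fixed-sample-size test. This paper determines how large the advantage can be when the error probabilities are small. Consider i.i.d. observations and any two dominated families of distributions. For all sufficiently small $\alpha$, every test with budget $c$ and error probabilities at most $\alpha$ is matched by a fixed-sample-size test with at most $(1+\eta)c+2$ samples, where

$$\eta=(1+o(1))\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)}$$

and the $o(1)$ term depends on $\alpha$ alone. No moment, convexity or parametric assumptions are needed. Neither the leading term of $\eta$ nor the additive constant $2$ can be reduced. Both are attained by pairs of coins whose biases depend on $\alpha$.

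## Prologue

Oda inspected marbles at a glassworks. A sound furnace hardly ever cracked a marble, while a faulty one did so now and then. Her contract said that, whatever came down the chute, her shift had to last a fixed number of marbles on average. She was allowed to roll dice.

No cracks meant a sound furnace, and two cracks meant a faulty one. Only shifts with a single crack troubled her. So, at the first crack, she rolled her dice. Once in a while they told her to condemn the furnace and go home. The time saved on those days let her stay a little longer on the others, long enough for a faulty furnace to crack a second marble.

Her colleague Tam disapproved of dice and examined the same number of marbles every day. To be as reliable as Oda, he needed longer shifts. He wondered whether there was a factory in which he would need much longer ones.

## 1 Introduction

Kiefer and Weiss [3] asked for the sequential test whose largest expected sample size over a parametric family is minimal. Fauß and Poor [1] replaced this family by the set of all distributions on the sequence space. The resulting nonparametric Kiefer–Weiss test (NP-KWT) can gain over a fixed-sample-size test (FSST) only by stopping at random. In the coin flipping example of [1], doing so lowers the error probability by about a quarter. Fauss, Poor and Zoubir [2] have since derived the optimal policy for simple hypotheses from a nonlinear Bellman equation.

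These results describe the optimal test for a given pair of distributions. The question studied here is how much such a test can gain for *any* hypotheses. Let $c^*$ be the smallest budget and $n^*$ the smallest fixed sample size with which both error probabilities can be kept at or below $\alpha$. Let $\eta(\alpha)$ be the smallest number such that

$$n^*\le(1+\eta(\alpha))\,c^*+2$$

holds for all dominated i.i.d. hypotheses, simple or composite. It is shown that, for all sufficiently small $\alpha$,

$$\frac{\log b-1}{b}\le\eta(\alpha)\le\frac{\log b+22\log\log b}{b},\qquad b=\log\frac1\alpha. \tag{1}$$

The right-hand inequality is a lower bound on the budget of every sequential test. The left-hand inequality comes from Oda's policy, applied to coins that depend on $\alpha$. Sharpness is therefore meant in the worst case over the hypotheses.

Section 2 reviews what earlier methods give. The main results are stated in Section 3, and some consequences in Section 4. The extremal coins are described in Section 5, and Section 6 lists open questions. The proofs of the theorems and corollaries are collected in the appendices.

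### 1.1 Notation and Assumptions

Let $(\mathcal X,\mathcal F,\mu)$ be a $\sigma$-finite measure space, and let $\mathcal P_1,\mathcal P_2$ be nonempty sets of distributions with $\mu$-densities. Under $\mathcal H_i$, the observations $X_1,X_2,\dots$ are i.i.d. according to some $P\in\mathcal P_i$. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

A policy $\pi$ consists of randomized stopping and decision rules. Given a sequence $\boldsymbol x$, let $\phi_t(\boldsymbol x)$ be the probability that it stops at time $t\ge0$. Let $e_{i,t}(\boldsymbol x)$ be the probability that it stops at time $t$ and rejects $\mathcal H_i$. These functions depend only on $x_1,\dots,x_t$, and $\phi_t=e_{1,t}+e_{2,t}$. With $\tau$ denoting the stopping time, the *budget* and the error probabilities of $\pi$ are

$$c(\pi)=\sup_{\boldsymbol x}\mathbb E_\pi[\tau(\boldsymbol x)],\qquad \varepsilon_i(\pi)=\sup_{P\in\mathcal P_i}\sum_{t\ge0}\mathbb E_P[e_{i,t}].$$

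The budget equals the largest expected sample size over all distributions on the sequence space; compare [2, Theorem 3.1].

For targets $\alpha_1,\alpha_2\in(0,1/e)$, let $c^*(\alpha_1,\alpha_2)$ be the infimum of $c(\pi)$ subject to $\varepsilon_i(\pi)\le\alpha_i$ for $i=1,2$. Let $n^*(\alpha_1,\alpha_2)$ be the smallest size of an FSST, with a possibly randomized decision rule, that meets the same targets. Throughout,

$$\alpha=\max\{\alpha_1,\alpha_2\},\qquad b=\log(1/\alpha),\qquad L=\log b .$$

## 2 Earlier Bounds on the Gain

### 2.1 Bounds from the Parametric Problem

A lower bound on the expected sample size under any one distribution is also a lower bound on $c^*$. For a fixed, regular pair of simple hypotheses and equal targets, Hoeffding's inequality [4] gives $c^*\ge(1-O(b^{-1/2}))\,n^*$, with a constant that depends on the pair. In exponential families, the parametric Kiefer–Weiss test does save a fraction of order $b^{-1/2}$; see Huffman [5]. The smaller fraction in (1) is thus specific to the nonparametric constraint.

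Distribution-free formulas for $n^*$ are available for simple hypotheses [6, 7]. They are accurate up to constant factors, which is too coarse to separate $n^*$ from $c^*$. The author is not aware of an earlier bound that is uniform in the hypotheses and has a factor tending to one.

### 2.2 Truncation and Repetition

In the theory of randomized algorithms, an expected cost is routinely turned into a worst-case cost by aborting long runs; see, for example, [8]. Aborting inflates the error probability. The usual repair is a majority vote over independent repetitions, which multiplies the sample size by a constant.

The repair is cheaper if the repetitions share most of their samples. The tool for this is the following inequality of Finner [9], which also underlies tail bounds for read-$k$ families [10].

**Finner's inequality.** *Let $X_1,\dots,X_N$ be independent. Let $f_1,\dots,f_g\ge0$ be functions of subsets of these variables, with each variable belonging to at most $d\ge1$ of the subsets. Then*

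$$\mathbb E\prod_{j=1}^g f_j^{1/d}\le\prod_{j=1}^g(\mathbb E f_j)^{1/d}. \tag{2}$$

## 3 The Largest Gain of a Nonparametric Kiefer–Weiss Test

The first theorem converts a sequential test into an FSST, using the policy only as a black box. Its proof combines (2) with a series–parallel arrangement of the kind introduced by Moore and Shannon [11].

**Theorem 3.1 (Explicit Conversion).** *Let $\rho\ge1$, and let $k\ge1$ be an integer with*

$$(k+1)\log\bigl(\rho(k+1)(b+1)\bigr)\le b. \tag{3}$$

*From any policy with budget $c<\infty$ and error probabilities $\varepsilon_i\le\rho\alpha_i$, an FSST with error probabilities at most $\alpha_i$ can be constructed whose size is less than*

$$(1+1/k)^2(1+1/b)\,c+2 .$$

*If $(1+1/b)c\le k$, its size is less than $(1+1/b)c+2$.*

The proof is given in Appendix A. For $\rho=1$, the theorem applies as soon as $b\ge5$. For large $b$, the choice $k+1=\lfloor b/(2L)\rfloor$ yields $\eta(\alpha)\le(4+o(1))L/b$. The main result replaces the factor $4$ by $1$.

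**Theorem 3.2 (Universal Bound).** *There is an absolute constant $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$, then for all $\mathcal P_1,\mathcal P_2$ as in Section 1.1 and every policy $\pi$ with $\varepsilon_i(\pi)\le L\alpha_i$, $i=1,2$,*

$$n^*(\alpha_1,\alpha_2)\le(1+\bar\eta)\,c(\pi)+2,\qquad \bar\eta=\frac{L+22\log L}{b}. \tag{4}$$

*In particular, $n^*(\alpha_1,\alpha_2)\le(1+\bar\eta)\,c^*(\alpha_1,\alpha_2)+2$.*

The proof is given in Appendix B. The two targets may be arbitrarily unbalanced, and the sequential test may even exceed them by a factor $L$. The value of $\alpha_0$ that the proof provides is extremely small, so (4) should be read as an asymptotic statement.

The idea is as follows. If no FSST of size $N$ meets the targets, there is a distribution of $N$ observations that is hard to tell from either hypothesis. Hiding $N/b$ of the observations lowers its log-likelihood ratio against each hypothesis by at least one on average. Once both ratios have been lowered enough, a test cannot afford to stop early on this distribution.

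The average decrease may, however, come from a single exceptional observation. Arranging for that observation to be among the hidden ones costs a factor of about $b$ in probability. Making up for this factor under the other hypothesis takes another $LN/b$ hidden observations. If both hypotheses have exceptional observations, each decrease is large enough to pay for both factors. The price $LN/b$ is therefore paid at most once.

The next theorem shows that it sometimes has to be paid.

**Theorem 3.3 (Sharpness).** *Let $\alpha_1=\alpha_2=\alpha$ be sufficiently small.*

1. *Let $\nu=\alpha L/(2b)$, and consider Bernoulli hypotheses with success probabilities $\nu q$ and $q$. As $q\to0$, it holds that $n^*\to\infty$ and*
$$\liminf_{q\to0}\frac{n^*}{c^*}\ge1+\frac{L-1}{b}.$$
2. *There is a $p\in(0,1/2)$ such that, for Bernoulli hypotheses with success probabilities $1-p$ and $p$, it holds that $c^*\le3$ and $n^*\ge5$.*

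The proof is given in Appendix C. Theorems 3.2 and 3.3 together establish (1). By the first statement, the leading term $L/b$ cannot be reduced even if the constant $2$ is replaced by an arbitrary function of $\alpha$. By the second, the constant $2$ cannot be reduced even if $\bar\eta$ is replaced by an arbitrary function that vanishes as $\alpha\to0$.

## 4 Consequences of the Bound

In the following three corollaries, $\alpha$ is assumed to be below a sufficiently small absolute constant. Their proofs are given in Appendix D.

Since an FSST is itself a policy, Theorem 3.2 limits how abruptly the sample complexity can depend on the error probabilities.

**Corollary 1.** *For all $\mathcal P_1,\mathcal P_2$ as in Section 1.1,*

$$n^*(\alpha_1,\alpha_2)\le(1+\bar\eta)\,n^*(L\alpha_1,L\alpha_2)+2 .$$

*The statement fails if $\bar\eta$ is replaced by a number smaller than $(L-1)/b$.*

The spare factor $L$ also pays for a union bound over several hypotheses.

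**Corollary 2.** *Consider $M$ dominated families of distributions, where $2\le M\le L+1$. Suppose that a policy with budget $c$ identifies the true family from i.i.d. observations with error probability at most $\alpha$. Then so does an FSST of size at most $(1+\bar\eta)c+2$.*

The picture is different when the tests are compared by their error probabilities at equal sample size, as in [1]. In that comparison there is no universal limit on the gain.

**Corollary 3.** *There are two coins, an integer $n$ and a policy with budget $n$ such that the policy has $\varepsilon_1+\varepsilon_2\le2\alpha$, while every FSST of size $n$ has $\varepsilon_1+\varepsilon_2\ge\alpha L/3$.*

Finally, Theorem 3.2 does not extend to observations that are independent but not identically distributed. Suppose that $X_1$ reveals the true hypothesis with probability $1-4\alpha$ and is blank otherwise, that $X_2,\dots,X_{m-1}$ are blank, and that $X_m$ reveals the hypothesis. Then $n^*=m$. After a blank $X_1$, a sequential test can guess with probability $1/2$ and wait for $X_m$ otherwise. It has error probabilities $\alpha$ and budget $(m+1)/2$.

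## 5 Example: Two Pairs of Coins

The first statement of Theorem 3.3 uses the policy from the Prologue. Successes are rare under $\mathcal H_2$ and far rarer under $\mathcal H_1$. Let

$$T_1=b+\tfrac13,\qquad T_2=b+2L,\qquad T_3=b+L-\tfrac13,\qquad n_j=\lfloor T_j/q\rfloor .$$

**Policy I.**

- If the first $n_1$ flips contain no success, stop and accept $\mathcal H_1$.
- If the first success occurs at time $t\le n_1$, stop at once and accept $\mathcal H_2$ with probability $(n_2-n_1)/(n_2-t)$.
- Otherwise, continue until time $n_2$, and accept $\mathcal H_2$ if and only if a second success has occurred.

The expected sample size is exactly $n_1$ on every sequence, and the stopping rule is randomized at most once.

Under $\mathcal H_1$, a single success has probability about $\alpha L/2$, so an FSST must usually accept $\mathcal H_1$ when it sees one. With $T/q$ flips, it then errs under $\mathcal H_2$ with probability about $Te^{-T}$, which forces $T\approx b+L$. Policy I needs this longer horizon only after a success. A success typically comes long before time $n_1$, so a small probability of stopping at once pays for the extension.

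The second statement of Theorem 3.3 uses symmetric coins and a shortened version of the policy computed in [1].

**Policy II.** Flip twice. If the outcomes differ, flip once more. If they agree, stop with probability $2/3$ and flip three more times otherwise. Decide by majority.

The expected sample size is $3$ on every sequence. The policy is strictly better than a majority vote over three flips, and a fourth flip is of no use to an FSST.

## 6 Conclusion and Outlook

For dominated i.i.d. hypotheses and small error probabilities, randomized stopping saves at most two samples plus a fraction $(1+o(1))\log\log(1/\alpha)/\log(1/\alpha)$ of the sample size. Coins attain both terms, so composite hypotheses and large sample spaces offer no larger gain to leading order. Two questions remain.

- The coins in Theorem 3.3 depend on $\alpha$. Is there a single composite problem whose relative gain has order $L/b$ along a sequence $\alpha\to0$?
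- The proof of Theorem 3.2 does not construct the FSST from the policy. Can a black-box conversion attain the leading constant $1$?

In addition, the second-order term in (1) is not determined here. The term $22\log\log b$ arises from repeated conditioning in the proof and may be avoidable.

**Conjecture 1.** *As $\alpha\to0$, $\eta(\alpha)=(\log b+O(1))/b$.*

## Appendix A: Proof of Theorem 3.1

Write $\rho'=\rho(b+1)$. By (3), $\rho'\le e^{b/2}/2$, so that $\rho'\alpha_i<1/2$. A test without observations has $\varepsilon_1+\varepsilon_2=1$, hence $c>0$. Let $n=\lceil(1+1/b)c\rceil-1$. By Markov's inequality,

$$\sum_{t\le n}\phi_t\ge1-\frac{c}{n+1}\ge\frac1{b+1}.$$

Consider the FSST of size $n$ that rejects $\mathcal H_i$ with probability $\sum_{t\le n}e_{i,t}\big/\sum_{t\le n}\phi_t$. Its error probabilities are at most $\rho'\alpha_i$. In particular, $n\ge1$.

Now take any FSST of size $n\ge1$ with error probabilities at most $(\epsilon_1,\epsilon_2)$, and let $f$ be its probability of rejecting $\mathcal H_1$. Put $m=\lceil n/k\rceil$ and cover $[n+m]$ by $k+1$ sets $R_j$ of size $m$. Define a test of size $n+m$ that rejects $\mathcal H_1$ with probability $\prod_jf_j$, where $f_j$ is $f$ applied to the observations outside $R_j$.

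Each observation enters at most $k$ factors. Since $f_j\le f_j^{1/k}$, inequality (2) bounds the first error probability by $\epsilon_1^{1+1/k}$. The union bound gives $(k+1)\epsilon_2$ for the second.

Apply this step twice, the second time with the hypotheses interchanged. The resulting error probabilities are at most

$$\bigl((k+1)\rho'\alpha_i\bigr)^{1+1/k}\le\alpha_i,$$

where the inequality follows from (3) and $b\le\log(1/\alpha_i)$.

Since $\lceil n/k\rceil\le n/k+1-1/k$, the final size is at most

$$(1+1/k)^2n+(1-1/k)(2+1/k)<(1+1/k)^2(1+1/b)c+2.$$

If $(1+1/b)c\le k$, then $n<k$ and each step adds exactly one observation. ∎

## Appendix B: Proof of Theorem 3.2

All estimates below are claimed for $b$ larger than an absolute constant. Write $c=c(\pi)$, which may be assumed finite.

Condition (3) holds with $\rho=L$ and $k+1=\lfloor b/(2L)\rfloor$, because $L(k+1)(b+1)\le b^2$. Theorem 3.1 therefore shows that $n^*<\infty$, and it proves (4) when $c\le b/(3L)$. The claim is also clear when $n^*\le c+1$. It remains to consider the case

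$$N:=n^*-1>c>\frac b{3L}.$$

Set $u=N/b$, so that $3Lu\ge1$. No FSST of size $N$ meets the targets.

### B.1 A Distribution Dominated by Both Hypotheses

The first lemma is a form of the classical least favorable prior argument; compare [13, Chapter 8].

**Lemma 1.** *There are finite families $(P_\theta)_{\theta\in\Theta_i}$ in $\mathcal P_i$ and a joint distribution $\mathbb Q$ of $(\vartheta_1,\vartheta_2,X_1,\dots,X_N)$, with $\vartheta_i\in\Theta_i$, such that the following holds for $i=1,2$. Given $\vartheta_i=\theta$, the vector $\boldsymbol X=(X_1,\dots,X_N)$ has a density with respect to $P_\theta^N$ that is at most $1/\alpha_i$.*

*Proof.* Let $\delta$ denote the probability of accepting $\mathcal H_1$. The set $\{0\le\delta\le1\}$ is weak\* compact in $L^\infty(\mu^N)$, and each error constraint is weak\* closed. Hence finitely many of the constraints are already infeasible. Index them by disjoint sets $\Theta_1,\Theta_2$.

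Define the risks $\mathbb E_\theta[1-\delta]/\alpha_1$ for $\theta\in\Theta_1$ and $\mathbb E_\theta[\delta]/\alpha_2$ for $\theta\in\Theta_2$. The risk vectors form a compact convex set. By the minimax theorem, there is a saddle point $(\delta^*,w)$ with value $V>1$, where $w$ is a probability vector on $\Theta_1\cup\Theta_2$. Discard all $\theta$ with $w_\theta=0$. The risk of $\delta^*$ equals $V$ at every remaining $\theta$.

Let $p_\theta^N$ be the density of $P_\theta^N$, and set

$$a_i=\frac1{\alpha_i}\sum_{\theta\in\Theta_i}w_\theta\,p_\theta^N,\qquad g_i=\frac{\min\{a_1,a_2\}}{a_i},$$

with $g_i=1$ where $a_i=0$. Since $\delta^*$ is a Bayes rule for $w$, it holds that $V=\int\min\{a_1,a_2\}\,d\mu^N$, and that $1-\delta^*\le g_1$ and $\delta^*\le g_2$ almost everywhere. Consequently, $\mathbb E_\theta[g_i]\ge V\alpha_i$ for $\theta\in\Theta_i$.

Draw $\boldsymbol X$ from the density $\min\{a_1,a_2\}/V$. Given $\boldsymbol X$, draw $\vartheta_1$ and $\vartheta_2$ independently, with $\vartheta_i=\theta$ having probability $w_\theta p_\theta^N(\boldsymbol X)/(\alpha_ia_i(\boldsymbol X))$. Given $\vartheta_i=\theta$, the density of $\boldsymbol X$ with respect to $P_\theta^N$ is then $g_i/\mathbb E_\theta[g_i]\le1/\alpha_i$. ∎

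### B.2 Hiding Observations

Fix a side $i\in\{1,2\}$ and an event $E$, determined by $(\vartheta_1,\vartheta_2,\boldsymbol X)$, with $\mathbb Q(E)>0$. For $\theta\in\Theta_i$, let $v_\theta=\mathbb Q(\vartheta_i=\theta)$ and

$$h^\theta=\alpha_i\,\frac{d\,\mathbb Q(E\cap\{\boldsymbol X\in\cdot\}\mid\vartheta_i=\theta)}{dP_\theta^N}.$$

By Lemma 1, $0\le h^\theta\le1$. Moreover, $\mathbb E_\theta[h^\theta]\le\alpha_i$. For every $F\ge0$,

$$\mathbb E_{\mathbb Q}[\mathbf 1_EF(\vartheta_i,\boldsymbol X)]=\frac1{\alpha_i}\sum_{\theta\in\Theta_i}v_\theta\,\mathbb E_\theta[h^\theta F(\theta,\cdot)]. \tag{5}$$

For $R\subset[N]$, let $h_R^\theta$ be obtained by integrating the coordinates in $R$ out of $h^\theta$ with respect to $P_\theta$. The pair $(E,R)$ is said to have *margin $z$ on side $i$* if $h_R^\theta\le e^{-z}$ holds $P_\theta^N$-almost everywhere for all $\theta\in\Theta_i$.

A margin is preserved when $E$ is shrunk, which decreases $h^\theta$. It is also preserved when $R$ is enlarged, which averages $h_R^\theta$. If $(E,R)$ has margin $z$ on side $i$, and $F\ge0$ depends only on the observations outside $R$, then (5) gives

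$$\mathbb E_{\mathbb Q}[\mathbf 1_EF]\le\frac{e^{-z}}{\alpha_i}\max_{\theta\in\Theta_i}\mathbb E_\theta[F]. \tag{6}$$

Define $Z(R)=-\log h_R^{\vartheta_i}(\boldsymbol X)\ge0$, which is almost surely finite on $E$. Intersecting $E$ with $\{Z(R)\ge z\}$ multiplies $h_R^\theta$ by $\mathbf 1\{h_R^\theta\le e^{-z}\}$. Hence

$$\bigl(E\cap\{Z(R)\ge z\},\,R\bigr)\text{ has margin $z$ on side $i$.} \tag{7}$$

Write $\mathbb Q_E=\mathbb Q(\cdot\mid E)$, let $\mathbb E_E$ be the corresponding expectation, and let $b_i=\log(1/\alpha_i)\ge b$. The second and third statements of the next lemma are versions of the submodularity of entropy and of Han's inequality [12], respectively.

**Lemma 2.**

1. *For every $R$, it holds that $\mathbb E_E[e^{Z(R)}]\le1/(\alpha_i\mathbb Q(E))$.*
2. *For disjoint $R$ and $B$, it holds that $\mathbb E_E[e^{Z(R\cup B)-Z(R)-Z(B)}]\le1$.*
3. *For every integer $1\le r<N$, there is a set $R$ of size $r$ with $\mathbb E_E[Z(R)]\ge rb_i/N$.*

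*Proof.* The superscript $\theta$ is dropped, and $0/0=0$. The first statement follows from (5) and $\mathbb E_\theta[h/h_R]\le1$.

For the second, integrate $h_Rh_B$ first over the coordinates in $R$ and then over those in $B$. The result is $h_{R\cup B}^2$. Since $h\le1$,

$$\mathbb E_\theta\Bigl[h\,\frac{h_Rh_B}{h_{R\cup B}}\Bigr]\le\mathbb E_\theta[h_{R\cup B}]=\mathbb E_\theta[h].$$

The claim follows from (5), because $\sum_\theta v_\theta\mathbb E_\theta[h]=\alpha_i\mathbb Q(E)$.

For the third, let $R_1,\dots,R_N$ be the cyclic intervals of length $r$ in $[N]$, and let $d=N-r$. Every index lies outside exactly $d$ of these intervals. By $h\le1$ and (2),

$$\mathbb E_\theta\Bigl[h\prod_jh_{R_j}^{1/d}\Bigr]\le(\mathbb E_\theta[h])^{N/d}\le\alpha_i^{r/d}\,\mathbb E_\theta[h].$$

Thus $\mathbb E_E[\exp(-\frac1d\sum_jZ(R_j))]\le e^{-rb_i/d}$. Jensen's inequality yields $\sum_j\mathbb E_E[Z(R_j)]\ge rb_i$, so one of the intervals has the required property. ∎

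The next lemma is the central step. Either a prescribed margin can be obtained cheaply, or a large margin can be obtained by hiding very few observations.

**Lemma 3.** *Let $\mathbb Q(E)\ge e^{-b}$, $i\in\{1,2\}$ and $1\le z\le4L$. There are an event $E'\subset E$ and a set $R\subset[N]$ for which one of the following holds.*

*(a) $|R|\le\lceil(z+1)u\rceil$, $\;\mathbb Q(E')\ge\mathbb Q(E)/L^3$, and $(E',R)$ has margin $z$ on side $i$.*

*(b) $|R|\le\lceil u\rceil$, $\;\mathbb Q(E')\ge\mathbb Q(E)/(bL^3)$, and $(E',R)$ has margin $4L$ on side $i$.*

*Proof.* Suppose that (b) is impossible, and let $\kappa=b_i/b\ge1$. By (7), every set $B$ with $|B|\le\lceil u\rceil$ satisfies

$$\mathbb Q_E(Z(B)\ge4L)<\frac1{bL^3}.$$

The first statement of Lemma 2 gives $\mathbb E_E[e^{Z(B)}]\le e^{2b_i}$. Since $y^+\le e^y$, it follows that $\mathbb E_E[(Z(B)-3b_i)^+]\le e^{-b}$. Hence

$$\mathbb E_E[(Z(B)-4L)^+]\le3b_i\,\mathbb Q_E(Z(B)\ge4L)+e^{-b}\le\frac{3\kappa}{L^3}+e^{-b}. \tag{8}$$

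Let $r=\lceil(z+1)u\rceil$, which is smaller than $N$. By the third statement of Lemma 2, some set $R$ of size $r$ has $\mathbb E_E[Z(R)]\ge\kappa(z+1)$. Partition $R$ into blocks $B_1,\dots,B_m$ of size at most $\lceil u\rceil$, where $m\le\lceil z+1\rceil\le5L$. Then

$$Z(R)=\sum_{j=1}^mZ(B_j)+\sum_{j=2}^mW_j,$$

where $W_j=Z(B_1\cup\dots\cup B_j)-Z(B_1\cup\dots\cup B_{j-1})-Z(B_j)$.

The second statement of Lemma 2 implies $\mathbb E_E[(W_j-L)^+]\le e^{-L}=1/b$. Together with (8) and $4Lm+L(m-1)\le25L^2$, this gives

$$\mathbb E_E[(Z(R)-25L^2)^+]\le5L\Bigl(\frac{3\kappa}{L^3}+e^{-b}+\frac1b\Bigr)\le\frac\kappa2 .$$

Consequently,

$$\kappa(z+1)\le\mathbb E_E[Z(R)]\le z+25L^2\,\mathbb Q_E(Z(R)\ge z)+\frac\kappa2 .$$

Since $\kappa\ge1$, it follows that $\mathbb Q_E(Z(R)\ge z)\ge1/(50L^2)\ge L^{-3}$. By (7), alternative (a) holds. ∎

### B.3 Choosing the Event

Start from the sure event. Apply Lemma 3 on side $1$ with

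$$z=21\log L,\qquad z=L+21\log L,\qquad z=4L$$

in turn, each time replacing $E$ by $E'$. If alternative (b) occurs, call the side *exceptional* and skip its remaining applications. Then continue from the current event in the same way on side $2$.

Let $s\in\{0,1,2\}$ be the number of exceptional sides. There are at most six applications, so the final event $E$ satisfies

$$\mathbb Q(E)\ge b^{-s}L^{-18}. \tag{9}$$

Every intermediate event has probability at least $b^{-2}L^{-18}\ge e^{-b}$, as Lemma 3 requires. All margins obtained along the way remain valid for the final event.

If side $i$ is exceptional, let $A_i=C_i$ be the set provided by (b). Otherwise $s\le1$. In that case, let $A_i$ be the set obtained for $z=sL+21\log L$, and let $C_i$ be the set obtained for $z=4L$. Put $A=A_1\cup A_2$ and $C=A\cup C_1\cup C_2$. Since $4L\ge2L+21\log L$,

- $(E,A)$ has margin $sL+21\log L$ on both sides, and
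- $(E,C)$ has margin $4L$ on both sides.

For $s=0,1,2$, the size of $A$ is at most $(42\log L+2)u+2$, $\;(L+21\log L+2)u+2$ and $2u+2$, respectively. In all cases, using $3Lu\ge1$,

$$|A|\le(L+21\log L+2)u+2,\qquad |C\setminus A|\le2(4L+1)u+2\le15Lu. \tag{10}$$

### B.4 Running the Policy

Relabel the observations so that those outside $C$ come first, those in $C\setminus A$ next, and those in $A$ last. This leaves every $P_\theta^N$ unchanged. Let $n=N-|A|$ and $n'=N-|C|$. On every sequence,

$$n+1-c\le\mathbb E_\pi[(n+1-\tau)^+]=\sum_{i=1}^2\sum_{t=0}^n(n+1-t)\,e_{i,t}. \tag{11}$$

For $t\le n'$, the weight $n+1-t$ is at most $N+1$, and $e_{i,t}$ does not depend on the observations in $C$. For $n'<t\le n$, the weight is at most $|C\setminus A|$, and $e_{i,t}$ does not depend on the observations in $A$. Furthermore, $\sum_t\mathbb E_\theta[e_{i,t}]\le L\alpha_i$ for $\theta\in\Theta_i$.

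Integrate (11) over $E$, and apply (6) to the sum of the $e_{i,t}$ over each of the two ranges of $t$. This gives

$$(n+1-c)\,\mathbb Q(E)\le2L\Bigl((N+1)\,b^{-4}+|C\setminus A|\,b^{-s}L^{-21}\Bigr).$$

By (9), (10) and $N+1\le2bu$,

$$n+1-c\le\Bigl(\frac{4L^{19}}b+\frac{30}L\Bigr)u\le u .$$

Therefore

$$N+1=n+1+|A|\le c+2+\gamma N,\qquad\gamma=\frac{L+21\log L+3}b .$$

Since $c>b/(3L)$, this implies $N\le(c+1)/(1-\gamma)\le c\,(1+3L/b)/(1-\gamma)$. It follows that

$$\gamma N\le\frac{L+21\log L+3+O(L^2/b)}{b}\,c\le\bar\eta\,c.$$

Hence $n^*=N+1\le(1+\bar\eta)c+2$. ∎

## Appendix C: Proof of Theorem 3.3

**First statement.** All limits are taken as $q\to0$, with $b$ large and fixed. Policy I has budget $n_1$, because a first success at time $t\le n_1$ leads to the expected sample size

$$n_2-\frac{n_2-n_1}{n_2-t}\,(n_2-t)=n_1 .$$

It accepts $\mathcal H_1$ only if there is no success by time $n_1$, or if there is one by time $n_1$ and no other by time $n_2$. Thus

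$$\varepsilon_2\le(1-q)^{n_1}+n_1q(1-q)^{n_2-1}\longrightarrow\alpha\Bigl(e^{-1/3}+\frac{T_1}{b^2}\Bigr)<\alpha .$$

It accepts $\mathcal H_2$ only after a randomized stop or after two successes. Thus

$$\varepsilon_1\le\nu q\sum_{t=1}^{n_1}\frac{n_2-n_1}{n_2-t}+\frac{(n_2\nu q)^2}2\longrightarrow\nu(T_2-T_1)\log\frac{T_2}{T_2-T_1}+\frac{(\nu T_2)^2}2 .$$

The limit is at most $\alpha L^3/b+\alpha^2L^2<\alpha$. Hence $c^*\le n_1$ for small $q$.

Now consider an FSST, and let $S$ be the event that its sample contains exactly one success. Given $S$, the position of the success is uniform under both hypotheses, so the two conditional error probabilities sum to one. With $\mathbb P_i$ denoting probability under $\mathcal H_i$, it follows that

$$\frac{\varepsilon_1}{\mathbb P_1(S)}+\frac{\varepsilon_2}{\mathbb P_2(S)}\ge1. \tag{12}$$

For the size $n_3$,

$$\mathbb P_1(S)\to\nu T_3e^{-\nu T_3}>\frac{\alpha L}3,\qquad\mathbb P_2(S)\to T_3e^{-T_3}>e^{1/3}\alpha .$$

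Since $3/L+e^{-1/3}<1$, inequality (12) rules out $\varepsilon_1,\varepsilon_2\le\alpha$ for small $q$. A test may ignore observations, so smaller sizes are ruled out as well. Therefore $n^*>n_3$, and

$$\liminf_{q\to0}\frac{n^*}{c^*}\ge\frac{T_3}{T_1}=1+\frac{L-2/3}{b+1/3}\ge1+\frac{L-1}b .$$

**Second statement.** Under either hypothesis, each flip points to the wrong one with probability $p$. A majority vote over three flips errs with probability $3p^2-2p^3$.

Policy II departs from this vote only when the first two flips agree, the test continues, and the next three flips all point the other way. This corrects an error with probability $p^2(1-p)^3/3$ and creates one with probability $(1-p)^2p^3/3$. Both error probabilities of Policy II thus equal

$$3p^2-2p^3-\tfrac13p^2(1-p)^2(1-2p). \tag{13}$$

This expression is continuous in $p$ and takes the values $0$ at $p=0$ and $1/2$ at $p=1/2$. Choose $p\in(0,1/2)$ such that it equals $\alpha$. Then $c^*\le3$.

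With four flips, the average of the two error probabilities is minimized by a majority vote with ties broken at random. The minimum is

$$p^4+4p^3(1-p)+3p^2(1-p)^2=3p^2-2p^3,$$

which exceeds (13). Hence $n^*\ge5$. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** Apply Theorem 3.2 to an FSST of size $n^*(L\alpha_1,L\alpha_2)$. For sharpness, take the coins in the first statement of Theorem 3.3 with small $q$. The test that accepts $\mathcal H_2$ if and only if $n_1$ flips contain a success has $\varepsilon_1\le\nu T_1\le L\alpha$ and $\varepsilon_2=(1-q)^{n_1}<\alpha$. Thus $n^*(L\alpha,L\alpha)\le n_1$, whereas $n^*(\alpha,\alpha)>n_3$. Let $q\to0$. ∎

**Corollary 2.** Let $\alpha'=\alpha/(M-1)$. For each pair of families, the policy induces a binary test with budget $c$ and error probabilities at most $\alpha\le\alpha'\log\log(1/\alpha')$. Since $\bar\eta$ is decreasing in $b$ for large $b$, Theorem 3.2 provides an FSST for this pair with error probabilities at most $\alpha'$ and size at most $(1+\bar\eta)c+2$.

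Run all these tests on a common sample, and select a family that wins all its comparisons, if there is one. The true family fails to do so with probability at most $(M-1)\alpha'=\alpha$. ∎

**Corollary 3.** Take Policy I with small $q$ and $n=n_1$. By Appendix C, it has $\varepsilon_1+\varepsilon_2\le2\alpha$. For an FSST of size $n_1$, the probabilities $\mathbb P_1(S)$ and $\mathbb P_2(S)$ tend to $\nu T_1e^{-\nu T_1}$ and $T_1e^{-T_1}$. Both limits exceed $\alpha L/3$, so the claim follows from (12). ∎
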